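# Modifying a Sparse Cholesky Factorization with a Changing Pivot Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $m$-by-$m$ symmetric positive definite matrix undergo rank-one updates and downdates that may change its pattern. Suppose that no column of its symbolic Cholesky factor ever has more than $\tau$ entries, where $\tau$ is known. The method of Davis and Hager can take $\Theta(m\tau)$ time per modification. We maintain, in exact arithmetic, an explicit factorization of a changing symmetric permutation of the matrix with $O((s+1)\tau^2\log^4 m)$ arithmetic operations per modification in the worst case. Here $s$ is the number of rows whose pattern gains an entry, which is at most the number of nonzeros in the modifying vector. The method is deterministic, and after initialization its total time obeys the same bound in the amortized sense. As a function of $s$ and $\tau$, the bound is optimal up to the logarithmic factor for online methods that store the factors explicitly, however they reorder. The bound on arithmetic, though not the bound on total time, needs only that each pattern have treewidth less than $\tau$.

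**Key words.** Cholesky factorization, sparse matrices, matrix updates, elimination tree, reordering, treewidth

**AMS subject classifications.** 65F05, 65F50, 65Y20, 68P05

## 1. Introduction.

This paper gives a method for keeping a sparse factorization $\mathbf{PMP}^\mathsf{T}=\mathbf{LDL}^\mathsf{T}$ current while the $m$-by-$m$ symmetric positive definite matrix $\mathbf M$ is repeatedly replaced by $\mathbf M+\sigma\mathbf{ww}^\mathsf{T}$, where $\sigma=\pm1$. The modifications preserve positive definiteness, may change the pattern, and are not known in advance. The permutation $\mathbf P$ is adjusted as they arrive. We treat both a general $\mathbf M$ and the case $\mathbf M=\mathbf{AA}^\mathsf{T}$, in which columns enter and leave $\mathbf A$.

The standard method is that of Davis and Hager [3]. It keeps the given ordering and works through the columns on one path of the elimination tree, in time proportional to the number of entries that change. If no column of the factor has more than $\tau$ entries, this time is $O(m\tau)$. It is $\Theta(m\tau)$ for a full band matrix, even when $\mathbf w=\mathbf e_1$.

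We show that reordering removes the linear dependence on $m$. Suppose that the bound $\tau$ is known and holds for the given ordering throughout. Let $s$ be the number of rows of $\mathbf M$ whose pattern gains an entry, so that $s$ is at most the number of nonzeros in $\mathbf w$. Our method moves at most $2s$ indices to the end of the ordering and performs

$$O\big((s+1)\,\tau^2\log^4 m\big) \tag{1.1}$$

operations of exact arithmetic in the worst case. Its amortized time, including all symbolic work, is also (1.1) (Theorem 5.2). Any column of the factor for the given ordering can still be obtained in $O(\tau^3\log^4m)$ time. Conversely, for $s=O(\tau)$ and $m\ge s\tau$, every online method that stores the factors can be forced to change $\Omega(s\tau^2)$ entries per modification, whatever orderings it uses (Theorem 7.1).

Later work of Davis and Hager treats multiple-rank changes [4], row changes [5], and supernodes [6]. These methods keep the ordering fixed, and their worst case for a rank-one change is the one above. A single graph of treewidth less than $\tau$ has an elimination tree of height $O(\tau\log m)$ [2]. Dong, Lee, and Ye [7] use a tree of height $\tau\log^{O(1)}m$ to obtain updates in $\tau^2\log^{O(1)}m$ time when the pattern does not change, and Gu and Song [17] give a block version. That approach requires the union of all the patterns to have small treewidth. In our setting the union can be the complete graph even for $\tau=2$, a difficulty already raised in [3, section 7.3].

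For changing graphs of treewidth $k$, Korhonen [21] maintains a tree decomposition, and any dynamic program on it, in amortized time $2^{O(k)}\log m$ per edge. Goranci et al. [15] obtain time $m^{o(1)}$, but they lose a factor $m^{o(1)}$ in the width and require small degrees. Practical schemes for revising an ordering include [20, 26]. To our knowledge, no earlier method has a bound of the form (1.1) when the pattern changes.

Our method takes from [20] the idea of placing recently affected variables last. The new ingredient is a rule for moving one further index for each affected one. For every dyadic interval of past moves, we move a small separator of the indices that were moved in that interval. This keeps the height of the elimination tree at $O(\tau\log^2m)$ indefinitely. Working on dyadic intervals, and spreading that work over time, follows Bentley and Saxe [1] and Overmars and van Leeuwen [24]. The numerical steps are classical.

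Section 2 fixes the notation and hypotheses, and section 3 constructs the separators. The reordering rule and its implementation are in section 4. Section 5 treats the numerical factors and proves the main theorem. Section 6 drops the assumption that the given ordering is a good one, and section 7 proves the lower bounds. Section 8 lists what remains open.

## 2. Notation.

As in [3], matrices and vectors are bold, sets are calligraphic, and a bar marks a quantity after a modification. Arithmetic is exact. An arithmetic operation, a comparison with zero, and an operation on an index or counter each take unit time.

The pattern of $\mathbf M$ is a graph $G$ on $\{1,\dots,m\}$. For a general matrix, $i\ne j$ are adjacent when $m_{ij}\neq0$. For $\mathbf M=\mathbf{AA}^\mathsf{T}$, they are adjacent when some column of $\mathbf A$ is nonzero in both rows, and we store the number of such columns. Let

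$$\mathcal W=\{i:w_i\ne0\}.$$

In both cases, $G$ and $\overline G$ differ only in pairs inside $\mathcal W$, and a search tree of edges finds the differences in $O(|\mathcal W|^2\log m)$ time. We write $\mathcal Q\subseteq\mathcal W$ for the set of endpoints of the edges in $\overline G$ but not in $G$, and $s=|\mathcal Q|$. Thus $s=0$ when a column is deleted from $\mathbf A$.

Given an ordering $\prec$ of the indices, we write the factorization as

$$\mathbf M=\sum_{j=1}^m d_j\mathbf l_j\mathbf l_j^\mathsf{T},\qquad l_{jj}=1,\qquad l_{ij}=0\ \text{ for } i\prec j, \tag{2.1}$$

where $l_{ij}$ is component $i$ of $\mathbf l_j$. This representation is unique. Rows and columns keep their original names, so a change of ordering requires no renumbering. Each $\mathbf l_j$ is stored as an unsorted list of its nonzero entries.

Let $\mathcal L_j$ be the symbolic pattern of $\mathbf l_j$, which contains all its nonzero positions. Let $\pi$ be the parent map of the elimination forest, and let $\mathcal P(j)$ be the path from $j$ to its root. Let $\mathcal T_j$ be the component containing $j$ of the subgraph induced by $\{i:i\preceq j\}$. It is standard [22, 25] that $\mathcal T_j$ is the subtree rooted at $j$ and that

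$$\mathcal L_j=\{j\}\cup\{i\notin\mathcal T_j: i\text{ has a neighbor in }\mathcal T_j\}\subseteq\mathcal P(j). \tag{2.2}$$

In particular, a connected set whose last vertex is $k$ lies in $\mathcal T_k$, and a clique lies on the path of its first vertex. Adding edges can only enlarge the sets $\mathcal T_j$, $\mathcal L_j$, and $\mathcal P(j)$.

The *width* of an ordering is $\max_j|\mathcal L_j|$, and its *height* is $\max_j|\mathcal P(j)|$. The least width of any ordering is the treewidth plus one [2]. The *given ordering* is $1,2,\dots,m$, and its quantities carry a circle, as in $\mathcal L_j^\circ$ and $\mathbf L^\circ$.

An integer $\tau$ with $2\le\tau\le m$ is supplied in advance. We consider two hypotheses on the sequence of matrices.

- **(H1)** For every pattern in the sequence, the given ordering has width at most $\tau$.
- **(H2)** For every pattern in the sequence, some ordering has width at most $\tau$.

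Clearly (H1) implies (H2). Sections 3, 4.1, and 5.1 use only (H2).

## 3. Separators.

The following standard tree-cutting procedure breaks a set $\mathcal Z$ of vertices into pieces of size at most $b$. In it, $\pi$ and $\mathcal L_j$ refer to any ordering of $G$ of width at most $\tau$.

**Algorithm 1** (separator for $\mathcal Z$ in $G$).

```
S = ∅
for each vertex j, children before parents, do
    n_j = (1 if j ∈ Z, else 0) + sum of n_c over the children c of j
    if n_j > b then
        select j:  S = S ∪ L_j,  n_j = 0
    end if
end for
```

**Proposition 3.1.** *The output satisfies $|\mathcal S|\le\tau|\mathcal Z|/b$. Every set that is connected in $G$ and disjoint from $\mathcal S$ contains at most $b$ vertices of $\mathcal Z$.*

*Proof.* When $n_j$ is tested, it counts the vertices of $\mathcal Z\cap\mathcal T_j$ that lie in the subtree of no selected proper descendant of $j$. Each selection therefore accounts for more than $b$ vertices of $\mathcal Z$, and no vertex is accounted for twice. A selection adds at most $\tau$ vertices to $\mathcal S$, which gives the first claim.

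Let $\mathcal K$ be connected and disjoint from $\mathcal S$, and let $k$ be its last vertex. Then $\mathcal K\subseteq\mathcal T_k$, and $k$ is not selected, since $k\in\mathcal L_k$. Suppose that $\mathcal K$ meets $\mathcal T_j$ for a selected proper descendant $j$ of $k$. Since $k\notin\mathcal T_j$, some vertex of $\mathcal K\setminus\mathcal T_j$ has a neighbor in $\mathcal T_j$. By (2.2) this vertex is in $\mathcal L_j\subseteq\mathcal S$, a contradiction. Hence all of $\mathcal K\cap\mathcal Z$ is counted in $n_k$, and $n_k\le b$. ∎

We also need a bound on the size of a modification.

**Proposition 3.2.** *Under* (H2), $s\le|\mathcal W|\le4\tau$.

*Proof.* For distinct $i,j\in\mathcal W$ we have $\overline m_{ij}\ne m_{ij}$, so $\{i,j\}$ is an edge of $G$ or of $\overline G$. In an ordering of width at most $\tau$, each vertex has at most $\tau-1$ later neighbors. Each of the two graphs therefore has at most $(\tau-1)|\mathcal W|$ edges inside $\mathcal W$. Thus $|\mathcal W|(|\mathcal W|-1)/2\le2(\tau-1)|\mathcal W|$. ∎

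## 4. Modifying the ordering.

The ordering in which we store the factors is called the *working ordering*. It starts as the given ordering and changes only by *moves*. A move takes one vertex and puts it last.

### 4.1. Reordering algorithm.

Set

$$\lambda=\max\{8,\lceil\log_2m\rceil\},\qquad b=4\lambda\tau,\qquad b_i=2^ib,$$

and let $r$ be the least nonnegative integer with $b_r\ge m$. Since $b\ge32$, we have $r<\lambda$.

Moves are scheduled by a clock with *ticks* $t=1,2,\dots$, and at most one move is made in a tick. The *stamp* of a vertex is the last tick in which it was moved, or zero if it has never been moved. Stamps are nondecreasing along the working ordering.

For $0\le i\le r$, a *block of level $i$* is an interval of ticks $(e-b_i,e]$, where $e$ is a positive multiple of $b_i$. We associate three objects with this block.

- Its set $\mathcal Z$ consists of the vertices moved during the block if $i<r$, and of all vertices if $i=r$. In both cases $|\mathcal Z|\le b_i$.
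- Its *snapshot* is the graph in force during tick $e+b_i/4$.
- Its separator $\mathcal S$ is the output of Algorithm 1 for $\mathcal Z$ in the snapshot.

The odd ticks serve the modifications. The even ticks serve the levels in rotation, and they move the separators.

**Algorithm 2** (one tick, with an optional vertex $v$).

```
t = t + 1
if t is odd then
    move v, if one is given
else
    i = (t/2) mod λ
    if i ≤ r and queue i is not empty, remove a vertex from it and move it
end if
for each i = 0, ..., r with t > b_i and t ≡ b_i/2 (mod b_i) do
    put in queue i the separator of the level-i block ending at t − b_i/2
end for
```

By Proposition 3.1, a separator of level $i$ has at most $2^i\tau$ vertices. Level $i$ receives one of every $2\lambda$ consecutive ticks, so it receives $b_i/(4\lambda)=2^i\tau$ ticks in $(e+b_i/2,e+b_i]$. Each queue is therefore emptied before it is refilled, and

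$$\text{every vertex of the separator of }(e-b_i,e]\text{ is moved during }(e,e+b_i]. \tag{4.1}$$

To initialize, we start from $t=0$, run $2b_r$ ticks with no vertex given and no numerical work, and factor $\mathbf M$ in the resulting ordering. From then on, every move is also applied to the factors, as described in section 5. A modification is processed as follows.

**Algorithm 3** (update or downdate).

```
find the new pattern Ḡ and the set Q
for each v ∈ Q do
    run one tick with vertex v, then one tick with no vertex
end for
add to the graph the edges that are gained
modify the numerical factors (section 5)
delete from the graph the edges that are lost
```

The clock is even at the start of Algorithm 3, so each $v\in\mathcal Q$ is indeed moved. Between the last three steps the graph is $G\cup\overline G$. No tick occurs then, so every snapshot is a pattern in the sequence, and Algorithm 1 applies to it.

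The next two statements concern the working ordering and the current graph at any moment between ticks. This includes the moments when the graph is $G\cup\overline G$.

**Lemma 4.1.** *Let $(e-b_i,e]$ be a block of level $i$ with set $\mathcal Z$, and suppose that tick $e+b_i$ has been completed. Then each path $\mathcal P(j)$ contains at most $b$ vertices of $\mathcal Z$ whose stamps are at most $e$.*

*Proof.* We may assume that some vertex of the path has stamp at most $e$. Let $k$ be the last such vertex. All such vertices of the path lie in $\mathcal T_k$, and every vertex of $\mathcal T_k$ has stamp at most $e$. By (4.1), $\mathcal T_k$ is disjoint from the separator of the block.

We claim that every current edge $\{u,v\}$ inside $\mathcal T_k$ belongs to the snapshot. This is clear if the edge has been present from the start. Otherwise, consider the modification that last inserted it. That modification moved $u$, in a tick no later than $e$. By Proposition 3.2 it used at most $8\tau$ ticks, so it inserted the edge before tick $e+8\tau$. Since $8\tau\le b_i/4$ and the edge has been present ever since, the claim follows.

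Hence $\mathcal T_k$ is connected in the snapshot, and Proposition 3.1 gives $|\mathcal T_k\cap\mathcal Z|\le b$. ∎

**Theorem 4.2.** *Under* (H2), *Algorithm 3 makes at most $2s$ moves. At all times after initialization, the working ordering has height at most*

$$h=(2r+3)b=O(\tau\log^2m).$$

*Proof.* The algorithm runs $2s$ ticks, which gives the first claim. Let $t\ge2b_r$ be the last completed tick, and put

$$t_i=b_i\big(\lfloor t/b_i\rfloor-1\big),\qquad 0\le i\le r.$$

Then $t_i$ is a positive multiple of $b_i$ and $t_i+b_i\le t$. Thus Lemma 4.1 applies to every block of level $i$ that ends by $t_i$. For $i<r$, writing $a=\lfloor t/b_i\rfloor$, we have

$$t_i-t_{i+1}=b_i\big(a-2\lfloor a/2\rfloor+1\big)\in\{b_i,2b_i\}.$$

So $(t_{i+1},t_i]$ is the union of one or two such blocks.

Now count the vertices of a path by their stamps. At most $b$ have stamps at most $t_r$, since the set $\mathcal Z$ at level $r$ contains every vertex. For each $i<r$, at most $2b$ have stamps in $(t_{i+1},t_i]$, since a vertex whose stamp lies in a block belongs to the set $\mathcal Z$ of that block. Finally, $(t_0,t]$ contains fewer than $2b$ ticks, and each is the stamp of at most one vertex. The total is at most $b+2rb+2b$. ∎

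### 4.2. Finding the separators.

Assume (H1). We run Algorithm 1 with the given ordering. Its elimination tree cannot be stored explicitly within our time bound, because one new edge can change $\Omega(m)$ parents. We represent it by a minimum spanning forest, as is done for single-linkage clustering [16].

Give the edge $\{u,v\}$ the weight $\max\{u,v\}$, and break ties by $\min\{u,v\}$. Let $F$ be the resulting unique minimum spanning forest of $G$. For $u\le p\le m$, let $\operatorname{top}(u,p)$ be the largest vertex of $\mathcal P^\circ(u)$ that is at most $p$.

**Lemma 4.3.** *Assume* (H1), *and suppose that the changes in $F$ are supplied. There is a data structure of size $O(m\tau)$, built in $O(m\tau\log m)$ time, with the following worst-case costs:*

1. $O(\tau\log m)$ *to return* $\operatorname{top}(u,p)$;
2. $O(\tau^2\log m)$ *to return* $\mathcal L_j^\circ$;
3. $O(\tau^2\log m)$ *to pass from $G$ to $\overline G$.*

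*The two queries do not alter the structure.*

*Proof.* Store each tree of $F$ as an Euler tour in a balanced search tree [18]. The tour is a cyclic sequence with one item for each direction of each edge, and one item for each vertex, placed at a visit to that vertex. Adding or deleting an edge of $F$ takes a constant number of splits and joins, and affects $O(\log m)$ search-tree nodes.

Label a vertex item by its vertex and an edge item by its head. Let $\mathcal M_u$ consist of $u$ and its neighbors in $G$ that are greater than $u$. Then $\mathcal M_u\subseteq\mathcal L_u^\circ$, so $|\mathcal M_u|\le\tau$. Each search-tree node stores the number of items below it and their largest label. It also stores, in sorted order, the $\tau$ largest elements of the union of the sets $\mathcal M_u$ over the vertex items below it. These data are computed from those of its children in $O(\tau)$ time.

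For the first query, put $j=\operatorname{top}(u,p)$. The component of $u$ in the subgraph of $G$ induced by $\{1,\dots,p\}$ is $\mathcal T_j^\circ$. By the choice of weights, it is also the component of $u$ in the corresponding subgraph of $F$. Since $F$ has no cycle, a vertex outside $\mathcal T_j^\circ$ is joined to it by at most one edge of $F$. By (2.2), fewer than $\tau$ edges of $F$ leave $\mathcal T_j^\circ$.

Go once around the tour, starting at the item of $u$, as follows. Search for the next label greater than $p$. It belongs to an edge $(x,y)$ leaving $\mathcal T_j^\circ$. The part of the tour from $(x,y)$ to $(y,x)$ contains no vertex item of $\mathcal T_j^\circ$, so skip it and continue. Each search and skip takes $O(\log m)$ time. We obtain at most $\tau$ arcs of the tour whose vertex items are exactly those of $\mathcal T_j^\circ$. The largest label on these arcs is $j$.

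For the second query, find these arcs with $u=p=j$. By (2.2), the elements of $\bigcup_{x\in\mathcal T_j^\circ}\mathcal M_x$ that are at least $j$ form $\mathcal L_j^\circ$. They are therefore among the $\tau$ largest elements of the union. We find them by merging $O(\tau\log m)$ stored lists, keeping $\tau$ elements after each merge.

For a modification, let $G_0$ be $G$ without its edges inside $\mathcal W$, and let $F_0$ be its minimum spanning forest. Every edge of $F$ that lies in $G_0$ belongs to $F_0$, and $F$ has at most $|\mathcal W|$ other edges. Since $F_0$ has no more edges than $F$, the two forests differ in at most $2|\mathcal W|$ edges. The same holds for $\overline F$ and $F_0$. By Proposition 3.2, the net change from $F$ to $\overline F$ consists of $O(\tau)$ edges. We apply the deletions first and then the insertions. Only the $O(\tau)$ sets $\mathcal M_u$ with $u\in\mathcal W$ change. Each of these operations costs $O(\tau\log m)$. The initial structure is built by $O(m)$ operations of the same kind. ∎

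**Lemma 4.4.** *Assume* (H1). *Apart from numerical work and the maintenance of $F$, each tick takes $O(\tau\log^4m)$ time, and each modification takes a further $O(\tau^2\log^2m)$ time. Both bounds hold in the worst case.*

*Proof.* We first implement Algorithm 1 in $O(|\mathcal Z|\tau\log^3m)$ time. Join the roots of the elimination forest to an artificial root $m+1$, which is never selected, and order siblings by index.

The lowest common ancestor of $u$ and $v$ is the least $p\ge\max\{u,v\}$ with $\operatorname{top}(u,p)=\operatorname{top}(v,p)$, or $m+1$ if there is no such $p$. Binary search finds it in $O(\tau\log^2m)$ time. If it is neither $u$ nor $v$, its children toward them are $\operatorname{top}(u,p-1)$ and $\operatorname{top}(v,p-1)$. We can thus compare two vertices in postorder within the same time.

Let $\mathcal Z'$ consist of $\mathcal Z$ and the vertices that have at least two children whose subtrees meet $\mathcal Z$. Each vertex of the latter kind is the lowest common ancestor of two members of $\mathcal Z$ that are consecutive in postorder. Hence $|\mathcal Z'|\le2|\mathcal Z|$, and we find $\mathcal Z'$ after sorting $\mathcal Z$. Now sort $\mathcal Z'$ in postorder. This set is closed under lowest common ancestors, so the nearest proper ancestor in $\mathcal Z'$ of any member but the last is its lowest common ancestor with its successor.

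A vertex outside $\mathcal Z'$ merely passes on a count of at most $b$, and is never selected. It therefore suffices to run Algorithm 1 on the tree just found on $\mathcal Z'$. Sorting costs $O(|\mathcal Z|\tau\log^3m)$. The at most $|\mathcal Z|/b$ column patterns cost $O(|\mathcal Z|\tau)$ in all.

For a block of level $i$, we spread this computation evenly over the $b_i/4$ ticks between its snapshot and the filling of its queue. This costs $O(\tau\log^3m)$ per tick for each of the $O(\log m)$ levels.

The computation must read the structure of Lemma 4.3 as it was at the snapshot. For this purpose, each level keeps an array parallel to the memory of that structure. Before a word is overwritten, its old value is saved in the array and tagged with the current snapshot, unless that has already been done. A read of the snapshot then takes constant time, and a write costs $O(\log m)$. A modification therefore takes $O(\tau^2\log^2m)$ time, which also covers finding $\overline G$ and $\mathcal Q$. ∎

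## 5. The numerical factors.

### 5.1. Moves, updates, and downdates.

One recurrence serves for all three operations. It is the square-root-free rotation of Gentleman [13], which is algebraically equivalent to Method C1 of Gill et al. [14]. The use of rotations to permute a factor is also well known [8, 9]. We give the argument because we need its cost to depend only on the height, and not on the number of entries in the row being moved.

In the following algorithm, $v$ is either an index to be passed over or zero.

**Algorithm 4** (sweep with the term $\delta\mathbf{zz}^\mathsf{T}$).

```
while z has a nonzero component with index other than v do
    j  = first such index in the working ordering
    ζ  = z_j
    d' = d_j + δ ζ²
    l' = (d_j l_j + δ ζ z) / d'
    z  = z − ζ l_j
    δ  = δ d_j / d'
    d_j = d',  l_j = l'   (zero entries are dropped)
end while
```

For an update or downdate, run the algorithm with $\delta=\sigma$, $\mathbf z=\mathbf w$, and $v=0$. To move a vertex $v$, run it with $\delta=d_v$ and $\mathbf z=\mathbf l_v$. Then set $d_v=\delta$ and $\mathbf l_v=\mathbf e_v$, and put $v$ last.

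**Lemma 5.1.** *Under* (H2), *each of these operations, when called by Algorithm 3, produces the factorization* (2.1) *for the new matrix or ordering in $O(h^2)$ time.*

*Proof.* If $d'=d+\delta\zeta^2\ne0$, then

$$d\,\mathbf{ll}^\mathsf{T}+\delta\,\mathbf{zz}^\mathsf{T}=\frac1{d'}(d\mathbf l+\delta\zeta\mathbf z)(d\mathbf l+\delta\zeta\mathbf z)^\mathsf{T}+\frac{\delta d}{d'}(\mathbf z-\zeta\mathbf l)(\mathbf z-\zeta\mathbf l)^\mathsf{T},$$

as is seen by expanding the right side. So an iteration preserves $d_j\mathbf l_j\mathbf l_j^\mathsf{T}+\delta\mathbf{zz}^\mathsf{T}$. The new $\mathbf l_j$ has component $j$ equal to one, and it vanishes at the indices before $j$ other than $v$. The new $\mathbf z$ vanishes at these indices and at $j$. Hence the columns are visited in increasing order.

Consider an update or downdate. Throughout the loop,

$$\overline{\mathbf M}=\delta\mathbf{zz}^\mathsf{T}+\sum_cd_c\mathbf l_c\mathbf l_c^\mathsf{T}.$$

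At the start of the iteration for $j$, the matrix

$$\mathbf R=\delta\mathbf{zz}^\mathsf{T}+\sum_{c\succeq j}d_c\mathbf l_c\mathbf l_c^\mathsf{T}$$

vanishes in the rows and columns before $j$. Its remaining block is thus a Schur complement of $\overline{\mathbf M}$, and is positive definite. It follows that $d'=r_{jj}>0$. The loop ends with $\mathbf z=\mathbf 0$, which gives (2.1) for $\overline{\mathbf M}$.

By the proof of Proposition 3.2, $\mathcal W$ is a clique of $G\cup\overline G$. It therefore lies on one path of the elimination forest of that graph. By (2.2), this path also contains the old pattern of each of its columns. All vectors in the loop are consequently supported on the path, which has at most $h$ vertices by Theorem 4.2.

Now consider a move of $v$. Throughout the loop,

$$\mathbf M=\delta\mathbf{zz}^\mathsf{T}+\sum_{c\ne v}d_c\mathbf l_c\mathbf l_c^\mathsf{T},$$

and $\delta>0$, so $d'>0$. All vectors in the loop are supported on the old path $\mathcal P(v)$, which has at most $h$ vertices. Each visited column follows $v$ in the old ordering, so its old component $v$ is zero. Thus $z_v$ remains one, and the loop ends with $\mathbf z=\mathbf e_v$. Once $v$ is placed last, every column has the form required in (2.1).

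In both cases there are at most $h$ iterations. Two indices are compared in constant time by their stamps, with ties at zero broken by index. With a scatter array, an iteration takes $O(h)$ time. ∎

### 5.2. The complete method.

It remains to maintain $F$. Holm, de Lichtenberg, and Thorup [19] maintain the minimum spanning forest of an initially edgeless $m$-vertex graph deterministically, in $O(\log^4m)$ amortized time per edge insertion or deletion. With their algorithm we obtain the main result.

**Theorem 5.2.** *Let a symmetric positive definite matrix of order $m$ undergo updates and downdates that preserve positive definiteness and satisfy* (H1). *After an initialization taking $O(m\tau^2\log^4m)$ time, the deterministic method above maintains an explicit factorization* (2.1) *in exact arithmetic, with the following properties.*

1. *The working ordering always has height $O(\tau\log^2m)$. In particular, the factor has $O(m\tau\log^2m)$ nonzeros.*
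2. *Each modification makes at most $2s$ moves. It takes $O((s+1)\tau^2\log^4m)$ time in the worst case, apart from $O(\tau^2)$ edge operations on a minimum spanning forest. This bound covers all arithmetic and all changes to the factors.*
3. *The total time for initialization and any $N$ modifications, with parameters $s_1,\dots,s_N$, is*

$$O\Big(\Big(m+\sum_{k=1}^N(s_k+1)\Big)\tau^2\log^4m\Big).$$

*Proof.* The first property follows from Theorem 4.2 and (2.2).

A modification calls Algorithm 4 at most $2s+1$ times, and each call costs $O(h^2)=O(\tau^2\log^4m)$ by Lemma 5.1. By Lemma 4.4, the other work costs $O(s\tau\log^4m+\tau^2\log^2m)$. By Proposition 3.2, $O(\tau^2)$ edges change. Each edge operation changes at most two edges of $F$, so the net change of $F$ is extracted in $O(\tau^2\log m)$ time. This proves the second property.

The initial graph has at most $m\tau$ edges, so $F$, the structure of Lemma 4.3, and its parallel arrays are built in $O(m\tau\log^4m)$ time. The $2b_r=O(m+\tau\log m)$ initial ticks cost $O(\tau\log^4m)$ each. The initial factorization costs $O(\sum_j|\mathcal L_j|^2)=O(mh^2)$. All of these are $O(m\tau^2\log^4m)$. Finally, the $O(m\tau+N\tau^2)$ edge operations take $O((m\tau+N\tau^2)\log^4m)$ time in total, which gives the third property. ∎

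Amortization enters only through the spanning forest. Meierhans, Probst Gutenberg, and Yeh [23, Theorem 1.1] maintain that forest in polylogarithmic worst-case time, by a randomized algorithm that succeeds with high probability at each step. With their algorithm, each modification in a sequence of polynomial length takes $(s+1)\tau^2\log^{O(1)}m$ time in the worst case, and the method succeeds with high probability.

### 5.3. Columns of the original factor.

The factorization $\mathbf M=\mathbf L^\circ\mathbf D^\circ(\mathbf L^\circ)^\mathsf{T}$ maintained in [3] remains accessible. We use the identity that underlies the computation of selected entries of an inverse [11].

**Corollary 5.3.** *In the setting of Theorem 5.2, for any $j$, the pivot $d_j^\circ$ and column $j$ of $\mathbf L^\circ$ can be computed in $O(\tau^3\log^4m)$ time.*

*Proof.* Obtain $\mathcal Y=\mathcal L_j^\circ$ from Lemma 4.3. In the identity

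$$\mathbf M^{-1}\mathbf L^\circ\mathbf D^\circ=(\mathbf L^\circ)^{-\mathsf T},$$

take column $j$ and the rows in $\mathcal Y$. The right side is unit upper triangular and $j=\min\mathcal Y$. Hence the restriction $\mathbf x$ of $d_j^\circ\mathbf l_j^\circ$ to $\mathcal Y$ solves the positive definite system

$$(\mathbf M^{-1})_{\mathcal Y\mathcal Y}\,\mathbf x=\mathbf e_j. \tag{5.1}$$

Then $d_j^\circ=x_j$, and the column is $\mathbf x/x_j$.

To form this system, let $\mathbf L=[\mathbf l_1,\dots,\mathbf l_m]$ and $\mathbf D$ be the working factors. For $i\in\mathcal Y$, forward substitution for $\mathbf y_i=\mathbf L^{-1}\mathbf e_i$ stays on $\mathcal P(i)$ by (2.2), and takes $O(h^2)$ time. Each entry $(\mathbf M^{-1})_{ik}=\mathbf y_i^\mathsf{T}\mathbf D^{-1}\mathbf y_k$ then takes $O(h)$ time. Including the solution of (5.1), the total is $O(\tau h^2+\tau^2h+\tau^3)$. ∎

## 6. Arbitrary patterns of small treewidth.

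In maintaining the factorization, we used the given ordering only to find separators quickly. The bounds on the factors hold even when every pattern needs a different ordering.

**Theorem 6.1.** *Let a symmetric positive definite matrix of order $m$ undergo updates and downdates that preserve positive definiteness, and suppose that every pattern has treewidth less than $\tau$. There is an online choice of at most $2s$ moves per modification, depending only on the patterns and on $\tau$, such that:*

1. *the height is always $O(\tau\log^2m)$;*
2. *in the worst case, each modification changes $O((s+1)\tau^2\log^4m)$ entries of the factors and uses that many operations of exact arithmetic.*

*The time to choose the moves is not included. They can be chosen in polynomial time, at the cost of factors $O(\sqrt{\log\tau})$ in the first bound and $O(\log\tau)$ in the second.*

*Proof.* The assumption is (H2). For each snapshot, run Algorithm 1 with an ordering of width at most $\tau$ for that snapshot. The two bounds follow from Theorem 4.2 and Lemma 5.1.

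Feige, Hajiaghayi, and Lee [12] find in polynomial time a tree decomposition of width $O(\tau\sqrt{\log\tau})$ for any graph of treewidth less than $\tau$. A tree decomposition of width $k$ yields an ordering of width at most $k+1$ [2]. The last statement follows by using these orderings and the corresponding larger value of $\tau$. ∎

## 7. Lower bounds.

As in [3], we measure optimality by the number of entries of the factors that change. Entries are identified by their original indices, as in (2.1). An online method may now choose any ordering after each modification, deterministically or at random, and we do not charge for the choice.

**Theorem 7.1.** *Let $q\ge3$, $1\le s\le q$, and $m\ge sq$. There is a random sequence of alternating updates and downdates of a matrix $\mathbf{AA}^\mathsf{T}$ of order $m$, each by a vector with $s$ nonzeros, for which the given ordering always has width at most $2q$ and the following holds. For every online method that maintains a factorization* (2.1), *the expected number of entries $l_{ij}$ that change at each update is at least*

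$$s(q-1)(q-2)/6.$$

*Proof.* Let $\mathbf M$ be block diagonal, with $s$ consecutive dense positive definite blocks of order $q$, followed by an identity block. Choose the lower triangular entries of the dense blocks, together with a further number $\xi$, to be algebraically independent over the rationals. Let $\mathbf A$ be the Cholesky factor of $\mathbf M$.

In each round, choose one index uniformly from each dense block, independently of the past. Let $\mathbf w$ equal $\xi$ at these indices and zero elsewhere. Append $\mathbf w$ to $\mathbf A$, and then delete it. By (2.2), each $\mathcal L_j^\circ$ lies in the union of $\mathcal W$ and the block of $j$, or is $\{j\}$ for the identity block. The width is therefore at most $q+s\le2q$.

Fix the ordering held just before an update. Let $v$ be the chosen index of a dense block, and let $i$ and $j$ be in that block with $v\prec j\prec i$. We claim that $\overline l_{ij}\ne l_{ij}$, whatever the new ordering is.

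For fixed old and new orderings, both entries are rational functions of the chosen numbers. They have rational coefficients, and their denominators are principal minors. By algebraic independence, it suffices to show that they differ at one positive definite specialization. Take $\xi=1$, and let $\mathbf M$ be the identity except for

$$m_{iv}=m_{vi}=m_{jv}=m_{vj}=\tfrac12.$$

This matrix is positive definite, and elimination of $v$ gives $l_{ij}=-1/3$. Note that $w_i=w_j=0$.

Let $\mathcal E$ be the set of indices before $j$ in the new ordering. If $i\in\mathcal E$, then $\overline l_{ij}=0$ by definition. If $i\notin\mathcal E$ and $v\notin\mathcal E$, then $j$ has no neighbor in $\mathcal E$ and $\overline m_{ij}=0$, so again $\overline l_{ij}=0$. In the remaining case, $\overline{\mathbf M}_{\mathcal E\mathcal E}=\mathbf I+\mathbf w_{\mathcal E}\mathbf w_{\mathcal E}^\mathsf{T}$. The $(v,v)$ entry of its inverse is

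$$g=1-\frac1{1+\|\mathbf w_{\mathcal E}\|_2^2}<1,$$

and $\overline l_{ij}=-g/(4-g)\ne-1/3$. This proves the claim.

The index $v$ is independent of the old ordering. The number of indices of its block that follow it is thus uniform on $\{0,\dots,q-1\}$. The expected number of pairs covered by the claim is

$$\frac1q\sum_{k=0}^{q-1}\binom k2=\frac{(q-1)(q-2)}6.$$

Summing over the $s$ blocks completes the proof. ∎

For $\tau\ge6$, take $q=\lfloor\tau/2\rfloor$. Then, for $1\le s\le q$ and $m\ge sq$, the bound (1.1) cannot be improved by more than $O(\log^4m)$, even on average. If $m<sq$, the same construction with $\lfloor m/q\rfloor$ blocks gives $\Omega(m\tau)$, which is the bound attained in [3].

We close by showing that no ordering chosen once, before the patterns are seen, achieves (1.1).

**Proposition 7.2.** *For every fixed ordering, there are a positive definite matrix satisfying* (H1) *with $\tau=2$ and an update by a unit coordinate vector that changes at least $\sqrt m$ pivots.*

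*Proof.* By the Erdős–Szekeres theorem [10], the fixed ordering has a subsequence $j_1,\dots,j_k$ with $k\ge\sqrt m$ that is increasing or decreasing. Let

$$\mathbf M=\mathbf I+\sum_{a=1}^{k-1}(\mathbf e_{j_a}-\mathbf e_{j_{a+1}})(\mathbf e_{j_a}-\mathbf e_{j_{a+1}})^\mathsf{T}.$$

On these indices the matrix is tridiagonal in both the fixed and the given ordering, so the width is at most two. The pivots in the fixed ordering satisfy

$$d_{j_{a+1}}=m_{j_{a+1}j_{a+1}}-1/d_{j_a}.$$

An update with $\mathbf w=\mathbf e_{j_1}$ strictly increases the first of these pivots, and hence all $k$ of them. ∎

## 8. Summary.

When the column counts in the given ordering stay below a known bound $\tau$, two moves for each row that gains an entry keep the elimination tree short. The cost of a modification then falls from $\Theta(m\tau)$ in the worst case to $O((s+1)\tau^2\log^4m)$. This bound holds in the worst case for the arithmetic and in the amortized sense for the total time. Its dependence on $s$ and $\tau$ is optimal for explicit factors.

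The results are asymptotic, and we report no experiments. When the paths in the given ordering are already short, the method of [3] is cheaper, and its factor may have less fill than ours. We assume exact arithmetic, both for the values and for recognizing entries that become zero. A floating point implementation would need a separate treatment of those zeros and an error analysis. Finally, under the treewidth hypothesis alone we bound the arithmetic by (1.1), but not the time to find the separators. Whether the total time can be $(s+1)\tau^2\log^{O(1)}m$ in that setting is left open.
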